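# Duality-free Composition Optimization at the Optimal Finite-Sum Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\frac1n\sum_{i=1}^nF_i\big(\frac1m\sum_{j=1}^mG_j(x)\big)+R(x)$, a problem that arises in policy evaluation and risk-averse learning. An ordinary convex finite sum with $N$ terms and condition number $\kappa$ can be minimized with about $N+\sqrt{N\kappa}$ queries. For compositions, this rate has relied on a dual or otherwise model-specific reformulation, and the general bounds are polynomially larger. We prove that no reformulation is needed. Suppose that the composition is convex on every mini-batch and that the outer functions have four bounded derivatives. Then a primal first-order method reaches relative accuracy $\varepsilon$ with $\tilde O\big((N+\sqrt{N\kappa})\log(1/\varepsilon)\big)$ queries in every dimension, where $N=m+n$. This is optimal up to logarithmic factors. The outer functions may be non-convex and non-monotone. We also show that the smoothness threshold is sharp: with $3+\vartheta$ derivatives, for any $\vartheta<1$, every randomized method needs polynomially more queries.

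## 1 Introduction

A number of learning problems require minimizing a nonlinear function of an average:

$$\min_{x\in\mathbb R^d}\ \Big\{P(x):=\frac1n\sum_{i=1}^nF_i\Big(\frac1m\sum_{j=1}^mG_j(x)\Big)+R(x)\Big\}.\tag{1}$$

Here $G_j:\mathbb R^d\to\mathbb R^{d'}$ are the inner functions, $F_i:\mathbb R^{d'}\to\mathbb R$ are the outer functions, and $R$ is a convex regularizer. We write $G$ and $F$ for the two averages and put $N=m+n$. One instance is the Bellman residual $\|\frac1m\sum_j(B_jx-b_j)\|^2$. A second is the mean-variance risk $\mathbb E[h_j(x)]+\eta\operatorname{Var}[h_j(x)]$ of losses $h_j$, for which

$$G_j=(h_j,h_j^2),\qquad F(y)=y_1+\eta(y_2-y_1^2).$$

When $F$ is the identity and the $G_j$ are convex, (1) is an ordinary finite sum. Its complexity is $N+\sqrt{N\kappa}$ up to logarithms [10, 11, 12]. The usual route to this rate for a composition is the Fenchel form

$$\min_x\max_z\ \{\langle z,G(x)\rangle-F^*(z)+R(x)\},\tag{2}$$

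which succeeds when $F$ is convex and $G$ is affine [15]. Liu, Liu and Tao [1] pointed out that (2) can fail to be convex-concave although (1) is convex, and proposed duality-free methods for this reason. Their methods, and the later general methods that we know, remain polynomially slower than $N+\sqrt{N\kappa}$. Is this the price of giving up duality?

For ordinary sums, the fast rate comes from convexity of the individual terms [9, 13]. We use the corresponding condition for compositions: *the objective stays convex when the data are replaced by any mini-batch.* This holds for any model whose convexity does not depend on the particular data set, such as the Bellman residual.

It also holds for the mean-variance risk of convex losses with values in $[0,1]$ when $0\le\eta\le\frac12$, because that risk is convex and nondecreasing in the loss vector. Further examples with convex $h_j$ are the entropic risk $\log\mathbb E[e^{h_j(x)}]$ and the self-normalized risk $\mathbb E[c_jh_j(x)]/\mathbb E[c_j]$ with $c_j>0$. In these three examples $F$ is not convex, so (2) is unavailable. Particular models can sometimes be rewritten by hand in other ways. We show that the fast rate follows from convexity and smoothness alone.

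We prove three results.

- **The optimal rate without duality** (Theorem 2). Under mini-batch convexity and four bounded outer derivatives, problem (1) is solved with $\tilde O\big((N+\sqrt{N\kappa})\log(1/\varepsilon)\big)$ first-order queries. The bound holds for any dimension and any convex regularizer, and it extends to any fixed depth of composition.
- **Mini-batches of size $\kappa$ suffice** (Theorem 1). The usual variance bound for compositions requires mini-batches of size $\kappa^2$. We show that the minimizer of a corrected mini-batch objective is already accurate at size $\tilde O(\kappa)$.
- **The hypotheses are needed** (Theorem 3). The rate is impossible with $3+\vartheta$ outer derivatives for any $\vartheta<1$. It is also impossible if convexity is assumed only for the full data set and for mini-batches of size at most $m^\vartheta$.

### 1.1 Related work

We omit factors of $\log(1/\varepsilon)$ here, and note that the definition of $\kappa$ varies between papers. Stochastic composition gradient methods were introduced in [2]. For the finite-sum problem, [3, 4] obtained complexity $N+\kappa^3$. The methods of [1] combine duality-free SDCA [9] with SVRG and SAGA estimates of $G$. Later bounds are $N+\kappa N^{2/3}$ [5], $N+\kappa^{2.5}$ [7] and, for $n=1$, $N+\kappa\sqrt N$ [6]. Generic acceleration [20] of the last bound leads to $N+N^{3/4}\sqrt\kappa$, which is the rate for sums of non-convex functions [13, 14].

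These results assume less than we do, but we know of no better general bound under our assumptions. At $\kappa=N$ they all require at least $N^{5/4}$ queries, while Theorem 2 requires $\tilde O(N)$. In the streaming setting, [8] gives optimal rates by duality, assuming convex layers and monotonicity.

The corrected mini-batch objective in Section 4 is the SVRG correction [16] in the form used by DANE [17] and by mini-batch proximal iterations [18]. Dimension-free guarantees for regularized empirical minimizers go back to stability arguments [21], which concern objectives that are linear in the data distribution. Our outer loop is an accelerated proximal point method with relative errors [19, 20]. The recursion over smaller samples follows the idea of recursive preconditioning [22].

Lemma 3 is a matrix version, on the simplex, of Glaeser's inequality $h'^2\le2h\sup|h''|$ for $h\ge0$ [23]. Revealing a sample gradually through a martingale is the idea of stochastic localization [24]. Our lower bound combines Nesterov's chain [25], the insensitivity to small inner products of [12], and a variant of the dense weak hiding of Peng, Tang and Jia [26].

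## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps. We put $\|v\|_A^2=\langle v,Av\rangle$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, and we let $X=\operatorname{dom}R$.

An inner query returns $G_j(x)$ and its Jacobian at a point $x\in X$. An outer query returns $\nabla F_i(y)$. Proximal steps on $R$ and projections onto $X$ are not counted.

**Definition 1.** Let $\Omega=[n]\times[m]$, and let $\Delta$ be the simplex of distributions on $\Omega$, with vertices $e_\omega$ and uniform distribution $u$. For $w\in\Delta$ put

$$f(x,w)=\sum_{(i,j)}w_{ij}F_i\Big(\sum_{(k,l)}w_{kl}G_l(x)\Big),\qquad H(x,w)=\nabla_x^2f(x,w).$$

A *mini-batch of size $b$ from $w$* is $\hat w=\frac1b\sum_{i=1}^be_{\omega_i}$, where $\omega_1,\dots,\omega_b$ are independent with law $w$.

Thus $P=f(\cdot,u)+R$. A gradient $\nabla f(x,w)$, always taken in $x$, costs at most $N$ queries. It costs at most $2b$ queries if $w$ is a mini-batch of size $b$.

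**Assumption 1.** $R$ is closed and convex, $X$ is closed with nonempty interior, and $P$ is $\mu$-strongly convex with minimum $P^*$.

**Assumption 2.** Let $Y$ be the convex hull of $\bigcup_jG_j(X)$.

- Each $G_j$ is $C^2$ near $X$. On $X$ we have $\|\nabla G_j\|\le B_G$, $\|\nabla^2G_j\|\le L_G$ and $\|G_j-G_l\|\le\sigma$.
- Each $F_i$ is $C^4$ near $Y$. On $Y$ we have $\|\nabla^qF_i\|\le L_{F,q}$ for $q=1,\dots,4$.

**Assumption 3.** For every $i$ and every multiset $\mathcal A$ of inner indices, $F_i\big(\frac1{|\mathcal A|}\sum_{j\in\mathcal A}G_j(x)\big)$ is convex on $X$.

Since rational weights are dense, Assumption 3 says that $f(\cdot,w)$ is convex for every $w\in\Delta$. Define

$$L=37\max_{q=0,1,2}\sigma^q\big(B_G^2L_{F,q+2}+L_GL_{F,q+1}\big),\qquad\kappa=L/\mu.$$

A constant may be infinite if it appears only in products with a zero factor. The term $q=0$ is the usual smoothness constant of a composition. It is the only term for ordinary finite sums and for the Bellman residual.

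For $\alpha\in\mathbb R^\Omega$ with zero sum, let $|\alpha|=\frac12\|\alpha\|_1$. Denote the derivatives of $H$ in $w$ by $H'[\alpha]$ and $H''[\alpha_1,\alpha_2]$.

**Lemma 1.** Under Assumptions 1–3, at every point of $X\times\Delta$,

$$0\preceq H\preceq LI,\qquad\|H'[\alpha]\|\le L|\alpha|,\qquad\|H''[\alpha_1,\alpha_2]\|\le L|\alpha_1||\alpha_2|.\tag{3}$$

**Remark 1.** Our upper bounds use the composition only through (3), the continuity of the derivatives involved, and the cost of a gradient. The method never evaluates a derivative of order higher than one.

## 3 The duality-free proximal method for composition

We first reduce (1) to proximal steps of constant relative accuracy. Throughout, $\Phi=f(\cdot,w)+Q$, where $Q$ is $R$ plus a linear function and a nonnegative multiple of $\|x\|^2$.

**Definition 2.** Let $y$ minimize $\Phi+\frac\lambda2\|\cdot-c\|^2$. A random pair $(x,\xi)$ is a *$\lambda$-step for $\Phi$ at $c$* if $\xi\in\partial\Phi(x)$ and

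$$\|\xi+\lambda(x-c)\|_{L^2}\le\tfrac\lambda4\|c-y\|.$$

> **Algorithm 1.** Accelerated proximal method with input $\Phi$, $x_0\in X$ and parameters $(\mu,\lambda,S)$.
>
> 1. Set $v_0=x_0$ and $\tau=\sqrt{\mu/(\mu+\lambda)}$.
> 2. For $s=0,\dots,S-1$:
>    - take a $\lambda$-step $(x_{s+1},\xi)$ for $\Phi$ at $c=(x_s+\tau v_s)/(1+\tau)$;
>    - set $v_{s+1}=(1-\tau)v_s+\tau(x_{s+1}-\xi/\mu)$.
> 3. Return $x_S$.

**Lemma 2.** Let $\Phi$ be $\mu$-strongly convex with minimizer $x^*$.

(a) Every $\lambda$-step at $c$ satisfies $\|\xi\|_{L^2}\le\frac32\lambda\|c-x^*\|$.

(b) Algorithm 1 satisfies $\mathbb E[\Phi(x_S)-\Phi(x^*)]\le2e^{-\tau S}(\Phi(x_0)-\Phi(x^*))$.

For $\lambda\approx L/N$, Algorithm 1 needs about $1+\sqrt{\kappa/N}$ steps to halve the error. It remains to compute each step with $\tilde O(N)$ queries.

## 4 The duality-free method with recursive variance reduction

### 4.1 Estimating the proximal point from a mini-batch

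Suppose that $Q$ is $\lambda$-strongly convex. Given a snapshot $\tilde x\in X$ and a mini-batch $\hat w$ of size $b$ from $w$, consider

$$\hat\Phi(x)=f(x,\hat w)+\langle\nabla f(\tilde x,w)-\nabla f(\tilde x,\hat w),x\rangle+Q(x).\tag{4}$$

Its gradient error can be of order $L\|x-\tilde x\|/\sqrt b$. Comparing this error with $\lambda\|x-\tilde x\|$ gives the familiar requirement $b\gtrsim(L/\lambda)^2$.

The comparison is wasteful. For the Bellman residual with mean matrix $B$, the large part of the error is $2B^{\mathsf T}(\hat B-B)(x-\tilde x)$. It points in directions of high curvature, where it hardly moves the minimizer. The next lemma shows that (3) always forces this behavior.

**Lemma 3.** Suppose (3) holds. Fix $(x,w)$ and an integer $k\ge1$, and let $A=H(x,w)+\frac LkI$. For all vectors $v$ and $(d_\omega)_{\omega\in\Omega}$,

$$\Big|\sum_\omega w_\omega\langle d_\omega,H'[e_\omega-w]v\rangle\Big|\le4\sqrt k\,\|v\|_A\Big(\sum_\omega w_\omega\|d_\omega\|_A^2\Big)^{1/2}.$$

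Lemma 3 concerns one fixed point. The minimizer of (4), however, depends on the mini-batch. A union bound over points would depend on the dimension, and we have no modulus of continuity for $H$ in $x$. The following theorem overcomes both difficulties.

**Theorem 1.** Suppose (3) holds, $Q$ is $\lambda$-strongly convex with $0<\lambda\le L$, and $b\ge3$. Let $x^*$ minimize $\Phi$, let $z$ minimize $\hat\Phi$, and let $g\in\partial\Phi(\tilde x)$. Then

$$\mathbb E\|z-x^*\|^2\le512\,\ln b\,\sqrt{\frac L{\lambda b}}\cdot\frac{\|g\|^2}{\lambda^2}.$$

**Remark 2.** The proof reveals the mini-batch in continuous time and follows the conditional mean $M_t$ of $z$. Lemma 3 bounds the correlation between $M_t$ and the data by the curvature along the segment from $\tilde x$ to $M_t$. Itô's formula, applied at every point of this segment, bounds that curvature by the same correlation. The two estimates close once $b$ exceeds $L/\lambda$ by a logarithmic factor squared.

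### 4.2 Recursive method for computing the proximal step

Two tasks remain. First, (4) must be minimized. It is a composition problem on fewer data, so we solve it recursively. Second, Theorem 1 turns a small subgradient into a small distance, and we need a small subgradient again afterwards. By Lemma 2(a), a step with a larger parameter provides one.

Let $C_1$ be a large universal constant and set

$$\Lambda=5L,\quad\ell=2+\ln N,\quad\beta=2^{12}\ell^{14},\quad S_0=\lceil5\ell\sqrt{1+\beta}\,\rceil,\quad b(\nu)=\lceil C_1\ell^2\Lambda/\nu\rceil.$$

> **Algorithm 2.** $\mathrm{STEP}(w,Q,c,\lambda,\nu)$, for $\lambda\ge\nu\ge\Lambda/N$.
>
> 1. Set $Q'=Q+\frac\lambda2\|\cdot-c\|^2$.
> 2. If $\lambda\ge\Lambda$, let $\bar c$ be the projection of $c$ onto $X$, let $x$ minimize $\langle\nabla f(\bar c,w),\cdot\rangle+Q'$, and return $\big(x,\ \nabla f(x,w)-\nabla f(\bar c,w)-\lambda(x-c)\big)$.
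> 3. Set $\rho=2(\lambda/\nu)^{1/8}$ and $(\tilde x,g)=\mathrm{STEP}(w,Q',c,\rho\lambda,\nu)$.
> 4. Draw a mini-batch $\hat w$ of size $b(\nu)$ from $w$. Set $\hat Q=Q'+\langle\nabla f(\tilde x,w)-\nabla f(\tilde x,\hat w),\cdot\rangle$.
> 5. Run Algorithm 1 on $f(\cdot,\hat w)+\hat Q$ from $\tilde x$, with parameters $(\nu,\beta\nu,S_0)$ and steps $\mathrm{STEP}(\hat w,\hat Q,\cdot,\beta\nu,\beta\nu)$. Call the output $\hat z$.
> 6. Set $(x,g')=\mathrm{STEP}(w,Q',\hat z,\rho\lambda,\nu)$ and return $(x,\ g'-\lambda(x-c))$.

#### 4.2.1 Convergence analysis

**Lemma 4.** Suppose (3) holds. Algorithm 2 returns a $\lambda$-step for $f(\cdot,w)+Q$ at $c$. For $\lambda=\nu$, it uses $O(\ell^6)$ gradients of $f(\cdot,w)$ and $O(\ell^{22}\Lambda/\nu)$ further queries.

**Theorem 2.** Suppose Assumptions 1–3 hold, and let $x_0\in X$ and $0<\varepsilon<1$. Run Algorithm 1 on $P$ with

$$\lambda=\ell^{16}\Lambda/N,\qquad S=\big\lceil\sqrt{1+\lambda/\mu}\,\ln(2/\varepsilon)\big\rceil,$$

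and with steps $\mathrm{STEP}(u,R,\cdot,\lambda,\lambda)$. Then $\mathbb E[P(x_S)-P^*]\le\varepsilon(P(x_0)-P^*)$. On every run, the number of queries is

$$O\Big(\big(\ell^6N+\ell^{14}\sqrt{N\kappa}\big)\ln\frac2\varepsilon\Big),\qquad\ell=2+\ln N.$$

**Remark 3.** The bound is optimal up to logarithms. Ordinary convex finite sums are the case $n=1$, $F(y)=y$. For these, [12, Theorem 8] shows that every randomized method needs $\Omega\big(m+\sqrt{m\kappa}\log(\varepsilon^{-1}\sqrt{m/\kappa})\big)$ queries when $\kappa\gtrsim m$ and $\varepsilon\lesssim\sqrt{m/\kappa}$.

The components in [12] have Lipschitz gradients but are not $C^2$. Theorem 2 extends to them by mollification, because the method has finitely many random outcomes and depends continuously on the gradients it receives.

**Corollary 1.** Suppose that $P$ is only convex and has a minimizer within distance $D$ of $x_0$. Then expected error $\epsilon$ is reached with $\tilde O(N+D\sqrt{NL/\epsilon})$ queries.

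**Corollary 2.** Consider a composition of a fixed number of finite averages, with $N$ components in total. Suppose that it stays convex when each average is replaced by any mini-batch. Suppose also that each component and its first four derivatives are bounded on the convex hull of its possible inputs. Then Theorem 2 holds under Assumption 1, with $L$ depending only on these bounds and the depth.

## 5 Lower bounds

At $\kappa=O(m)$, $n=1$ and $\varepsilon=1/m$, Theorem 2 uses $\tilde O(m)$ queries. The next theorem shows that this fails when either hypothesis is weakened. The algorithm is given $F$ and $R$, and may choose its queries and its output in $X$ arbitrarily.

**Theorem 3.** There is a universal constant $C$ with the following property. Let $0\le\vartheta<1$, let $m$ be sufficiently large, and consider a randomized algorithm that makes at most $m^{1+(1-\vartheta)/24}/C$ inner queries. For each of the two types below, there is an instance satisfying Assumption 1 with $n=1$, $\mu=1/m$ and

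$$B_G,\ L_G,\ \sigma,\ L_{F,1},\ L_{F,2},\ L_{F,3}\le C,$$

on which the output $x$ satisfies $\mathbb E[P(x)-P^*]>\frac1m(P(0)-P^*)$.

(a) Assumption 3 holds, and $\|\nabla^3F(y)-\nabla^3F(y')\|\le C\|y-y'\|^\vartheta$ on $Y$.

(b) $L_{F,4}\le C$, and the composition is convex on the full data set and on every mini-batch with at most $m^\vartheta$ distinct indices.

**Remark 4.** The number four has a simple origin. The Hessian uses two derivatives of $F$, and Glaeser's inequality uses two derivatives of the Hessian in the data weights.

## 6 Conclusions

We have shown that a smooth composition that is convex on every mini-batch is, up to logarithms, no harder than an ordinary convex finite sum. No convex-concave reformulation is required, and four outer derivatives is the exact threshold for this statement.

The result concerns query complexity. Its constants and logarithmic powers are large, and we do not claim that the method is practical as written. We have also not determined the exact exponent between three and four derivatives.

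# Appendix

## A Analysis tools

**Lemma 5.** Suppose (3) holds, and fix $x$. Let $\hat w$ be a mini-batch of size $k$ from $w$. Put $\hat H=H(x,\hat w)$ and $J_\omega=k(\mathbb E[\hat H\mid\omega_1=\omega]-\mathbb E\hat H)$.

(a) Changing one sample changes $\hat H$ by at most $L/k$, so $\|J_\omega\|\le L$. A mixed second difference of $\hat H$ in two different samples has norm at most $L/k^2$.

(b) $\|\mathbb E\hat H-H(x,w)\|\le L/(2k)$.

(c) $\|J_\omega-H'[e_\omega-w]\|\le2L/\sqrt k$.

*Proof.* Changing one sample moves $\hat w$ by at most $1/k$ in $|\cdot|$, so (a) follows from (3).

For (b), pass from $w$ to $\hat w$ by adding the $k$ increments $(e_{\omega_i}-w)/k$ one at a time. All intermediate points lie in $\Delta$, and each increment has conditional mean zero. By Taylor's formula, each increment changes the mean of $H$ by at most $L/(2k^2)$.

For (c), let $H_k(w)=\mathbb E\hat H$, and consider $H_k(w+t(e_\omega-w))$ for $t\in[0,1]$. Its derivative at $0$ is $J_\omega$. Its second derivative is $k(k-1)$ times an average of mixed second differences, so it has norm at most $L$. Hence $\varphi(t)=(H_k-H)(w+t(e_\omega-w))$ satisfies $\|\varphi\|\le L/(2k)$ and $\|\varphi''\|\le2L$. Taylor's formula gives $\|\varphi'(0)\|\le L/(kt)+Lt$. Take $t=1/\sqrt k$. ∎

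**Lemma 6.** For every $w\in\Delta$ there is a continuous $\Delta$-valued process $p(t)$ with $p(0)=w$ and

$$dp=\sum_\omega\sqrt{p_\omega}\,(e_\omega-p)\,dW_\omega,$$

where the $W_\omega$ are independent Brownian motions. It satisfies $\mathbb Ep(t)=w$ and $\mathbb E[1-\|p(t)\|^2]\le e^{-t}$.

*Proof.* This is the neutral Wright–Fisher diffusion, with covariance $\operatorname{diag}(p)-pp^{\mathsf T}$. Its existence as a weak solution is proved in [27]. It is a bounded martingale, and Itô's formula gives $\frac d{dt}\mathbb E\|p\|^2=1-\mathbb E\|p\|^2$. ∎

## B Proof of the mini-batch estimate

**Proof of Lemma 1.** Positivity follows from Assumption 3. With $G_w=\sum w_{kl}G_l$,

$$H=\sum_{(i,j)}w_{ij}\Big(\nabla G_w^{\mathsf T}\,\nabla^2F_i(G_w)\,\nabla G_w+\nabla F_i(G_w)\cdot\nabla^2G_w\Big).$$

Apart from the argument of $F_i$, the first term has three factors that are linear in $w$, and the second has two. Differentiating such a factor in a direction $\alpha$ multiplies its bound by $2|\alpha|$. Differentiating the argument raises the order of the derivative of $F_i$ by one and contributes a factor $\|G_\alpha\|\le\sigma|\alpha|$. For unit directions this gives

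$$\|H'\|\le B_G^2(6L_{F,2}+\sigma L_{F,3})+L_G(4L_{F,1}+\sigma L_{F,2}),$$

$$\|H''\|\le B_G^2(24L_{F,2}+12\sigma L_{F,3}+\sigma^2L_{F,4})+L_G(8L_{F,1}+8\sigma L_{F,2}+\sigma^2L_{F,3}).$$

Both are at most $L$, and so is $\|H\|$. ∎

**Proof of Lemma 3.** Since $\sum_\omega w_\omega H'[e_\omega-w]=0$, centering the $d_\omega$ preserves the left side and does not increase the right side. So assume $\sum w_\omega d_\omega=0$, and write $V^2=\sum w_\omega\|d_\omega\|_A^2$.

Take the mini-batch of Lemma 5 and put $\zeta=\sum_{i=1}^kd_{\omega_i}$. Then

$$\mathbb E\langle\zeta,\hat Hv\rangle=\sum_\omega w_\omega\langle d_\omega,J_\omega v\rangle,\qquad\mathbb E\langle v,\hat Hv\rangle\le\|v\|_A^2,$$

$$\mathbb E\langle\zeta,\hat H\zeta\rangle=\sum_\omega w_\omega\langle d_\omega,(k\,\mathbb E\hat H+J_\omega)d_\omega\rangle+k(k-1)\,\mathbb E\langle d_{\omega_1},\hat Hd_{\omega_2}\rangle.$$

In the last term we may replace $\hat H$ by its mixed difference with respect to independent copies of $\omega_1$ and $\omega_2$, because the $d_\omega$ are centered. That term is therefore at most $L\sum w_\omega\|d_\omega\|^2$. Lemma 5 now gives $\mathbb E\langle\zeta,\hat H\zeta\rangle\le\frac52kV^2$.

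Since $\hat H\succeq0$, the Cauchy–Schwarz inequality yields

$$\Big|\sum_\omega w_\omega\langle d_\omega,J_\omega v\rangle\Big|\le\sqrt{5k/2}\,\|v\|_AV.$$

By Lemma 5(c) and $A\succeq\frac LkI$, replacing $J_\omega$ by $H'[e_\omega-w]$ adds at most $2\sqrt k\|v\|_AV$. Finally, $\sqrt{5/2}+2<4$. ∎

**Proof of Theorem 1.** Translate so that $\tilde x=0$, and put

$$r=\|g\|/\lambda,\qquad\mathcal E=\lambda r^2,\qquad\delta=\ln b\,\sqrt{L/(\lambda b)}.$$

The vector $g$ is a subgradient at $0$ of both $\Phi$ and $\hat\Phi$, so $\|x^*\|\le r$ and $\|z\|\le r$. The claim is thus trivial if $\delta>1/100$. Assume $\delta\le1/100$. Then $1+L/\lambda\le b$ and $(\ln b)Lr^2/b\le\delta^2\mathcal E$.

Let $k=\lceil2L/\lambda\rceil\le3L/\lambda$ and $\gamma=L/k\le\lambda/2$. For $w'\in\Delta$ define

$$D(x,w')=f(x,w')-f(0,w')-\langle\nabla f(0,w'),x\rangle+\tfrac\gamma2\|x\|^2,$$

$$q(x)=Q(x)-Q(0)+\langle\nabla f(0,w),x\rangle-\tfrac\gamma2\|x\|^2.$$

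Up to constants, $\Phi=D(\cdot,w)+q$ and $\hat\Phi=D(\cdot,\hat w)+q$. The function $q$ is $\lambda/2$-strongly convex, with $q(0)=0$ and $g\in\partial q(0)$. The function $D(\cdot,w')$ is convex and nonnegative on $X$, and

$$D(x,w')=\int_0^1(1-\rho)\,\|x\|^2_{H(\rho x,w')+\gamma I}\,d\rho.\tag{5}$$

Comparing $z$ with $0$ gives

$$D(z,\hat w)\le-q(z)\le\|g\|\,r=\mathcal E.\tag{6}$$

*Step 1: revealing the mini-batch.* Let $p^1,\dots,p^b$ be independent copies of the process in Lemma 6, and let $T=2\ln b$. At time $T$, draw $\omega_i$ from $p^i(T)$, independently given the processes. Unconditionally the $\omega_i$ are independent with law $w$, so we may take them to be the mini-batch.

View $z$ as a function on $\Omega^b$, and set

$$w_t=\frac1b\sum_ip^i(t),\qquad M_t=\sum_{\omega_1,\dots,\omega_b}z(\omega_1,\dots,\omega_b)\prod_ip^i_{\omega_i}(t).$$

Then $M_t\in X$, $\|M_t\|\le r$, $M_0=\mathbb Ez$ and $w_0=w$. Let $d_{i\omega}$ be the change in $M_t$ when $p^i$ is replaced by $e_\omega$. Since $M_t$ is affine in each $p^i$, we have $\sum_\omega p^i_\omega d_{i\omega}=0$ and

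$$dM=\sum_{i,\omega}\sqrt{p^i_\omega}\,d_{i\omega}\,dW^i_\omega,\qquad dw=\frac1b\sum_{i,\omega}\sqrt{p^i_\omega}\,(e_\omega-p^i)\,dW^i_\omega.$$

By Lemma 6, two conditionally independent draws of the mini-batch differ with probability at most $be^{-T}=1/b$. Hence $\mathbb E\|M_T-z\|\le2r/b$. Similarly, $\mathbb E|w_T-\hat w|\le e^{-T}$.

On the ball of radius $r$, the function $D$ is $2Lr$-Lipschitz in $x$. By (5), it is $\frac12Lr^2$-Lipschitz in the weights. Therefore

$$\mathbb ED(M_T,w_T)\le\mathbb ED(z,\hat w)+5\delta^2\mathcal E.\tag{7}$$

*Step 2: Itô's formula along the segment.* For $\rho\in[0,1]$, let $\|\cdot\|_{t,\rho}$ be the norm given by $H(\rho M_t,w_t)+\gamma I$, and put

$$a_t(\rho)=\sum_{i,\omega}p^i_\omega\|d_{i\omega}\|_{t,\rho}^2.$$

Fix $s\in(0,1]$. We have $\nabla D(sM,w')=\int_0^s(H(\rho M,w')+\gamma I)M\,d\rho$. The drift of $D(sM_t,w_t)$ is therefore

$$\frac{s^2}2a_t(s)+s\int_0^sI_t(\rho)\,d\rho+\frac1{2b^2}\sum_{i,\omega}p^i_\omega\,\partial_w^2D(sM_t,w_t)[e_\omega-p^i,e_\omega-p^i],\tag{8}$$

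where

$$I_t(\rho)=\frac1b\sum_{i,\omega}p^i_\omega\big\langle d_{i\omega},H'(\rho M_t,w_t)[e_\omega-p^i]M_t\big\rangle.$$

By (3) and (5), the last term of (8) is at most $s^2Lr^2/(4b)$ in absolute value. Its integral over $[0,T]$ is at most $s\delta^2\mathcal E/2$.

In $I_t$ we may replace $e_\omega-p^i$ by $e_\omega-w_t$, because $\sum_\omega p^i_\omega d_{i\omega}=0$. For $w_{t,\omega}>0$, form the convex combination $\bar d_\omega=\sum_ip^i_\omega d_{i\omega}/(b\,w_{t,\omega})$. Then

$$I_t(\rho)=\sum_\omega w_{t,\omega}\langle\bar d_\omega,H'(\rho M_t,w_t)[e_\omega-w_t]M_t\rangle,\qquad\sum_\omega w_{t,\omega}\|\bar d_\omega\|^2_{t,\rho}\le\frac{a_t(\rho)}b.$$

Lemma 3, applied at $(\rho M_t,w_t)$, gives $|I_t(\rho)|\le4\sqrt{k/b}\,\|M_t\|_{t,\rho}\sqrt{a_t(\rho)}$. Define the finite number

$$\Gamma=4\sqrt{k/b}\ \mathbb E\int_0^T\!\!\int_0^1\|M_t\|_{t,\rho}\sqrt{a_t(\rho)}\,d\rho\,dt.$$

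Integrate (8) from $t$ to $T$ and take expectations. The stochastic integrals have bounded integrands, so they have mean zero. Convexity gives $D(sM_T,w_T)\le sD(M_T,w_T)$. We obtain

$$\mathbb ED(sM_t,w_t)+\frac{s^2}2\,\mathbb E\int_t^Ta_{t'}(s)\,dt'\le s\Big(\mathbb ED(M_T,w_T)+\Gamma+\tfrac12\delta^2\mathcal E\Big).\tag{9}$$

By (6) and (7), the right side is at most $s(2\mathcal E+\Gamma)$.

*Step 3: bounding $\Gamma$.* Put $Z=4\mathcal E+\Gamma$ and $\epsilon=\lambda/L$. By (5), by (9) with $s=1$, and by $\|M_t\|_{t,\rho}^2\le2Lr^2$, for every $t$ we have

$$\mathbb E\int_0^1(1-\rho+\epsilon)\|M_t\|_{t,\rho}^2\,d\rho\le\mathbb ED(M_t,w_t)+2\mathcal E\le Z.$$

Let $\bar a(\rho)=\mathbb E\int_0^Ta_t(\rho)\,dt$. Inequality (9) with $t=0$ gives $\rho\,\bar a(\rho)\le2Z$. The Itô isometry gives $\bar a(\rho)\le2L\,\mathbb E\|M_T-M_0\|^2\le2Lr^2$, so $\epsilon\,\bar a(\rho)\le Z$. Thus $\bar a(\rho)\le3Z/(\rho+\epsilon)$, and

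$$\int_0^1\frac{\bar a(\rho)}{1-\rho+\epsilon}\,d\rho\le6Z\ln(1+1/\epsilon)\le6Z\ln b.$$

The Cauchy–Schwarz inequality now gives

$$\Gamma\le4\sqrt{k/b}\,\sqrt{TZ}\,\sqrt{6Z\ln b}\le24\,\delta\,(4\mathcal E+\Gamma).$$

Since $\delta\le1/100$, it follows that $\Gamma\le127\,\delta\mathcal E$.

*Step 4: conclusion.* Apply (9) with $s=1$ and $t=0$, then (7), then the strong convexity of $q$. This gives

$$D(M_0,w)+q(M_0)+\tfrac\lambda4\mathbb E\|z-M_0\|^2\le\mathbb E[D(z,\hat w)+q(z)]+\Gamma+\tfrac{11}2\delta^2\mathcal E.$$

Since $z$ minimizes $\hat\Phi$, the expectation on the right is at most $\mathbb ED(x^*,\hat w)+q(x^*)$. By (5) and Lemma 5(b), this is at most $D(x^*,w)+q(x^*)+\frac14\delta^2\mathcal E$. Hence

$$\Phi(M_0)-\Phi(x^*)+\tfrac\lambda4\mathbb E\|z-M_0\|^2\le128\,\delta\mathcal E.$$

By strong convexity of $\Phi$ and $M_0=\mathbb Ez$, the left side is at least $\frac\lambda4\mathbb E\|z-x^*\|^2$. ∎

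## C Proof of the recursive method

**Proof of Lemma 2.** Let $e=\xi+\lambda(x-c)$. It is a subgradient of $\Phi+\frac\lambda2\|\cdot-c\|^2$ at $x$, so $\|x-y\|\le\|e\|/\lambda$.

(a) We have $\|\xi\|\le2\|e\|+\lambda\|c-y\|$. Comparing the proximal objective at $y$ and at $x^*$ gives $\|c-y\|\le\|c-x^*\|$. The claim follows from Definition 2.

(b) We also have $\lambda\|c-y\|\le\|\xi\|+2\|e\|$. With Definition 2, this gives $\|e\|_{L^2}\le\frac12\|\xi\|_{L^2}$. Therefore

$$\mathbb E\langle\xi,c-x\rangle=\tfrac1\lambda\mathbb E\langle\xi,\xi-e\rangle\ge\tfrac1{2\lambda}\mathbb E\|\xi\|^2.\tag{10}$$

Let $V_s=\Phi(x_s)-\Phi(x^*)+\frac\mu2\|v_s-x^*\|^2$, and write $x=x_{s+1}$. Expanding the square and using its convexity,

$$\begin{aligned}\tfrac\mu2\|v_{s+1}-x^*\|^2\le{}&(1-\tau)\tfrac\mu2\|v_s-x^*\|^2+\tau\tfrac\mu2\|x-x^*\|^2\\&-\tau\langle\xi,x-x^*\rangle-\tau(1-\tau)\langle\xi,v_s-x\rangle+\tfrac{\tau^2}{2\mu}\|\xi\|^2.\end{aligned}$$

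Add $\tau$ times the inequality $\Phi(x)-\Phi(x^*)\le\langle\xi,x-x^*\rangle-\frac\mu2\|x-x^*\|^2$. Then add $1-\tau$ times the inequality $\Phi(x)-\Phi(x_s)\le\langle\xi,x-x_s\rangle$. The result is

$$V_{s+1}\le(1-\tau)V_s-(1-\tau^2)\langle\xi,c-x\rangle+\tfrac{\tau^2}{2\mu}\|\xi\|^2.$$

Since $(1-\tau^2)/\lambda=\tau^2/\mu$, inequality (10), conditioned on the past, gives $\mathbb EV_{s+1}\le(1-\tau)\mathbb EV_s$. Finally, $V_0\le2(\Phi(x_0)-\Phi(x^*))$. ∎

**Proof of Lemma 4.** Each recursive call either multiplies $\nu$ by $\beta$, or keeps $\nu$ and at least doubles $\lambda$. The recursion is therefore finite, and we argue by induction on it. Let $\Phi'=f(\cdot,w)+Q'$, with minimizer $y$.

*Correctness for $\lambda\ge\Lambda$.* Optimality of $x$ shows that the returned $\xi$ lies in $\partial\Phi(x)$. Since $Q'$ is $\lambda$-strongly convex, $\|x-y\|\le(L/\lambda)\|\bar c-y\|$. Also $\|\bar c-y\|\le\|c-y\|$. Hence

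$$\|\xi+\lambda(x-c)\|\le L\|x-\bar c\|\le\tfrac65L\|c-y\|\le\tfrac\lambda4\|c-y\|.$$

*Correctness for $\lambda<\Lambda$.* By Lemma 2(a), line 3 gives $\|g\|_{L^2}\le\frac32\rho\lambda\|c-y\|$.

Condition on $(\tilde x,g)$, and let $z$ be the exact minimizer of the objective in line 5. We have $\ln b(\nu)\le\ln(2C_1)+3\ell$. For a large enough universal $C_1$, Theorem 1 with $\Lambda$ in place of $L$ therefore gives

$$\|z-y\|_{L^2}\le\frac1{72}\Big(\frac\nu\lambda\Big)^{1/4}\frac{\|g\|}\lambda=\frac{\|g\|}{18\rho^2\lambda}.$$

The objective in line 5 is $\lambda$-strongly convex and has the subgradient $g$ at $\tilde x$. Its initial gap is thus at most $\|g\|^2/(2\lambda)$. By Lemma 2(b) and $\rho^4\le16\sqrt N$,

$$\mathbb E\|\hat z-z\|^2\le2e^{-5\ell}\frac{\|g\|^2}{\lambda^2}\le\Big(\frac{\|g\|}{18\rho^2\lambda}\Big)^2.$$

Removing the conditioning, we get $\|\hat z-y\|_{L^2}\le\|c-y\|/(6\rho)$. By Lemma 2(a), line 6 gives $\|g'\|_{L^2}\le\frac\lambda4\|c-y\|$. Since $g'\in\partial\Phi'(x)$, the returned pair is a $\lambda$-step.

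*Cost.* Start from $\lambda=\nu$, and consider the binary tree of calls made through lines 3 and 6. At depth $i$ we have $\log_2(\lambda/\nu)=8((9/8)^i-1)$. A call at depth $i$ recurses only if this is less than $\log_2N$. In that case $(9/8)^i<\ell$, so $2^i<\ell^6$.

The tree thus has at most $\mathsf W=4\ell^6$ calls, and each evaluates at most two gradients of $f(\cdot,w)$. Let $\mathsf C(\nu)$ bound the number of all other queries. It is zero for $\nu\ge\Lambda$. For $\nu<\Lambda$, using $\mathsf WS_0\le\beta/2$,

$$\mathsf C(\nu)\le\mathsf W\big[2b(\nu)+S_0\big(4\mathsf Wb(\nu)+\mathsf C(\beta\nu)\big)\big]\le3\mathsf W\beta\,b(\nu)+\tfrac\beta2\mathsf C(\beta\nu).$$

Since $b(\nu)\le2C_1\ell^2\Lambda/\nu$, induction gives $\mathsf C(\nu)\le12C_1\mathsf W\beta\ell^2\Lambda/\nu=O(\ell^{22}\Lambda/\nu)$. ∎

**Proof of Theorem 2.** The accuracy follows from Lemmas 1, 2(b) and 4. By Lemma 4, each step costs $O(\ell^6N)$ queries. The number of steps is $O\big((1+\ell^8\sqrt{\kappa/N})\ln(2/\varepsilon)\big)$. ∎

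**Proof of Corollary 1.** Add $\frac\epsilon{2D^2}\|x-x_0\|^2$ to $R$. This raises the minimum by at most $\epsilon/2$ and gives $\mu=\epsilon/D^2$. Apply Theorem 2 to reach absolute error $\epsilon/2$. ∎

**Proof of Corollary 2.** Let $\Omega$ be the product of the index sets of the layers, and define $f(x,w)$ by weighting each layer with its marginal of $w$. By the chain rule, $H$, $H'$ and $H''$ are sums of products of component values and derivatives of order at most four. The number of products depends only on the depth. Each differentiation in $w$ replaces one average by a signed sum of total weight at most $2|\alpha|$. This gives (3).

A gradient on a mini-batch of size $b$ costs $O(b)$ queries, so the rest of the proof is unchanged. ∎

## D Proof of the lower bounds

**Proof of Theorem 3.** All constants below are universal. Let

$$K=\lfloor c_2m^{(1-\vartheta)/24}\rfloor,\qquad\theta=c_1/K^2,\qquad\varrho=2\sqrt m/\theta,\qquad\mu=1/m,$$

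where $c_1$ is small and $c_2$ is small in terms of $c_1$.

### D.1 A convex chain with hidden directions

Write $x=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^{d_0}$, and let $X_1$ be the product of the $K$ unit balls. In each block, choose an independent uniformly random orthonormal frame $(v_k,e_{k1},\dots,e_{km})$. Put

$$a_{kj}=e_{kj}-\frac1m\sum_le_{kl},\qquad y_{kj}=v_k+\varrho\,a_{kj},\qquad t_k=\langle v_k,x_k\rangle,$$

with $t_0=1$ and $t_{K+1}=0$.

Fix a smooth function $\phi$ that equals $t$ on $[-1,1]$ and vanishes outside $[-2,2]$. Fix a smooth even function $U$ that equals $t^2/2$ on $[-2,2]$, with $0\le U''\le1$ and $U''=0$ outside $[-3,3]$. Let

$$\phi_\theta(t)=\theta\phi(t/\theta),\qquad U_\theta(t)=\theta^2U(t/\theta),\qquad\chi(t)=t-\phi_\theta(t).$$

Define

$$\Psi(x)=\frac12\sum_{k=0}^K(t_k-t_{k+1})^2+\sum_{k=1}^K\Big[\phi_\theta(t_{k-1})\phi_\theta(t_k)+C_0U_\theta(t_k)+\frac{C_0+2}2\big(\|x_k\|^2-t_k^2\big)\Big],$$

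$$\Psi_j(x)=\Psi(x)-\varrho\sum_{k=1}^K\chi(t_{k-1})\langle a_{kj},x_k\rangle.$$

The average of the $\Psi_j$ is $\Psi$. The Hessian of $\phi_\theta(t)\phi_\theta(t')$ is bounded by a constant. It vanishes unless $|t|,|t'|\le2\theta$, and there $U_\theta''(t)=U_\theta''(t')=1$. So for a large constant $C_0$, the function $\Psi$ is convex, with Hessian bounded by a constant.

For a distribution $w$ on $[m]$, put $s=w-\frac1m\mathbf 1$. Then $\|\sum_jw_ja_{kj}\|=\|s\|$. Since $|\chi'|=O(1)$ and $|\chi''|=O(1/\theta)$,

$$\Big\|\nabla^2\Big(\sum_jw_j\Psi_j-\Psi\Big)\Big\|=O(\varrho\|s\|/\theta)\quad\text{on }X_1.\tag{11}$$

Now consider the open set where $|t_l|<\theta$ for all $l\ge k$. On this set the terms $t_l^2$ with $l\ge k$ cancel, and $\chi(t_l)=0$ for $l\ge k$. Hence

$$\Psi_j(x)=\Psi_j^{<k}(x)-\chi(t_{k-1})\langle y_{kj},x_k\rangle,\tag{12}$$

where the function $\Psi_j^{<k}$ depends only on the first $k-1$ frames.

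### D.2 The composition

Let $\alpha=1+\vartheta$ and $s_0=m^{-1/\alpha}$. Put $X=rX_1$ and $g_j(x)=K^2\mu r^2\Psi_j(x/r)$. Choose $r>0$ so small that $\|x\|\le s_0$, $|g_j|\le1$ and $\|\nabla g_j\|\le1$ on $X$, for all frames. With $e_j$ the standard basis of $\mathbb R^m$, define

$$G_j(x)=\big(x,\ e_j-\tfrac1m\mathbf 1,\ g_j(x)\big),\qquad F(x,s,y)=y+\tfrac12\psi(s)\|x\|^2.$$

Let $R$ be $\frac\mu2\|x\|^2$ plus the indicator of $X$. Take

$$\psi(s)=(s_0^2+\|s\|^2)^{\alpha/2}\ \text{ for type (a)},\qquad\psi(s)=\mu+\|s\|^2\ \text{ for type (b)}.$$

In both cases $\psi(0)=\mu$. We have $K^2\mu\varrho/\theta=O(K^6/\sqrt m)$. So by (11), for small $c_2$, the constants $B_G$, $L_G$ and $\sigma$ are bounded and

$$H(x,w)\succeq\big(\psi(s)-m^{-\alpha/4}\|s\|\big)I.\tag{13}$$

In particular, $f(\cdot,u)$ is convex and $P$ is $\mu$-strongly convex.

*Type (a).* We have $\psi(s)\ge s_0^{\alpha-1}\|s\|\ge m^{-\alpha/4}\|s\|$, because $(\alpha-1)/\alpha\le\alpha/4$. So Assumption 3 holds by (13).

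Let $\pi=(s_0^2+\|s\|^2)^{1/2}$. On $Y$ we have $\|x\|\le\pi\le2$. The $q$-th derivative of $\frac12\psi(s)\|x\|^2$ is therefore $O(\pi^{3+\vartheta-q})$ for $q\le4$. This bounds $L_{F,1}$, $L_{F,2}$ and $L_{F,3}$.

For the Hölder bound, take two points of $Y$ at distance $h$, and let $\pi$ be the smaller of their two values. If $h\ge\pi/2$, both third derivatives are $O(h^\vartheta)$. Otherwise the mean value theorem bounds their difference by $O(h\pi^{\vartheta-1})=O(h^\vartheta)$.

*Type (b).* The polynomial $F$ has bounded derivatives on $Y$. If $w$ has at most $m^\vartheta$ nonzero entries, then $\|s\|^2\ge m^{-\vartheta}-m^{-1}\ge m^{-\alpha/2}$ for large $m$. By (13), $f(\cdot,w)$ is convex.

### D.3 Bounding the progress of an algorithm

Rescale $x$ by $1/r$. A query then reveals only the value and gradient of some $\Psi_j$ at a point of $X_1$. The objective is a positive multiple of $\bar P=\Psi+\|x\|^2/K^2$.

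Let $k_0=\lfloor K/10\rfloor$. For large $C$, the algorithm makes fewer than $k_0\lfloor m/2\rfloor$ queries. Count its output as one more query, and divide the queries into consecutive phases of length $\lfloor m/2\rfloor$. Consider a modified run in which every query of phase $k$ is answered using the right side of (12).

In this run, a query of phase $k$ is determined by the random seed, the first $k-1$ frames, and some number $i\le m/2$ of the vectors $y_{kj}$. We have

$$\langle v_k,y_{kj}\rangle=1,\qquad\langle y_{kj},y_{kl}\rangle=1+\varrho^2\big(\mathbb 1_{j=l}-\tfrac1m\big).$$

So the projection of $v_k$ onto the span of the revealed vectors has squared norm

$$\frac i{i+\varrho^2(1-i/m)}\le\frac m{\varrho^2}=\frac{\theta^2}4.$$

The indices were chosen using revealed information only. By rotation invariance, the remaining part of $v_k$ therefore has a conditionally uniform direction in the orthogonal complement of that span. The vectors $v_l$ with $l>k$ are conditionally uniform on the sphere. Chebyshev's inequality gives, for each $l\ge k$,

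$$\Pr(|t_l|\ge\theta)\le\frac4{(d_0-m)\theta^2}.$$

Take $d_0\ge m+8mK^2/\theta^2$. With probability at least $1/2$, none of these events occurs at any query. In that case (12) shows, by induction over the queries, that the modified run is the true run. Its output then satisfies $|t_{k_0}|<\theta$, and so, for small $c_1$,

$$\bar P(x)\ge\frac{(1-\theta)^2}{2k_0}-O(K\theta^2)\ge\frac4K.$$

At the point $x_k=(1-\frac k{K+1})v_k$, on the other hand,

$$\bar P\le\frac1{2(K+1)}+\frac1K+O(K\theta)\le\frac2K.$$

The expected error is thus at least $1/K$ on average over the frames, and hence for some fixed choice of frames. The initial error is at most $1$, since $\bar P(0)=\frac12$ and $\bar P\ge-\frac12$. As $K<m$, the theorem follows. ∎
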